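\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\su}{\mathrm{sup}}
\newcommand{\se}{\mathrm{semi}}
\newcommand{\op}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{When the Worst Case Is the Truth:\\ Pessimistic Labels and Error Rates\\ in Semi-Supervised LDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum contrastive pessimistic likelihood (MCPL) estimation guards a semi-supervised classifier against the least favorable labeling of its unlabeled data. We ask what that labeling is. For LDA, we show that it can be the true one, in which case MCPL returns exactly the estimate obtained with all labels known. The cause is overconfidence of the supervised fit. For Gaussian classes, with the number of labeled objects $N$ proportional to the dimension $d$, we find the sharp separation threshold for this event. The same mechanism gives guarantees on the error rate, where so far only the training likelihood was controlled. If the separation grows, however slowly, MCPL asymptotically attains the error of the fully labeled classifier, while the supervised error is larger by an exponential factor. For equiprobable classes at a fixed common distance, with abundant unlabeled data, we determine the limiting error exactly. It never exceeds the supervised one: on one side of an explicit boundary it is strictly smaller, and on the other side the supervised classifier is returned unchanged. For well-separated classes, the limiting error is not monotone in $N$, and its best exponent is reached at $N=2d$.
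\end{abstract}

\section{Introduction}

Filling in the missing labels is one of the oldest ideas in semi-supervised learning. In 1968, Hartley and Rao proposed to use the labeling that suits the model best \cite{hartley}, and self-learning is a greedy version of their proposal \cite{mclachlan}. Almost half a century later, Loog went the opposite way \cite{loog}. His MCPL estimate maximizes the gain in log-likelihood over the supervised solution under the labeling that makes this gain smallest. On the full training set, its likelihood therefore lies between that of the supervised estimate and that of the optimal estimate, which uses all true labels.

In that construction, the worst-case labeling is a device for obtaining a guarantee, and it is discarded once the parameters are found. One expects it to be unrelated to the true labeling, or even opposed to it. Yet in Loog's experiments with linear discriminant analysis (LDA), the model fitted to these labels usually has a lower error rate than the supervised one. The likelihood guarantee does not explain this.

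We ask what the worst-case labels are, and whether they can be the true labels. They can. An adversary who wants the supervised model to compare well assigns each object to the class for which that model is most favored over its competitor. A supervised fit to few objects overstates how well the classes are separated. Compared with a better calibrated model, it tends to gain most on the class it believes in. So the adversary is made to act as a classifier, and often as a good one.

Making this precise leads to an exact criterion for MCPL to equal the optimal estimate, to a sharp threshold for this event, and to guarantees on the classification error. To our knowledge, these are the first results on the error rate of MCPL.

\subsection{Outline}

Section \ref{sect:back} fixes notation and reviews earlier work. Section \ref{sect:lab} characterizes the pessimistic labeling for arbitrary data (Theorems \ref{thm:crit} and \ref{thm:pull}). Section \ref{sect:sep} treats Gaussian classes with growing separation, for general priors and any number of classes (Theorems \ref{thm:exact} and \ref{thm:rate}). Section \ref{sect:fix} computes the error at a fixed separation (Theorems \ref{thm:fix} and \ref{thm:curve}). Section \ref{sect:disc} discusses the scope of the results and Section \ref{sect:conc} concludes.

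\section{Background and Preliminaries}\label{sect:back}

We have $N$ labeled objects $(x_i,y_i)\in\R^d\times\{1,\ldots,K\}$ and $M\ge1$ unlabeled objects $u_i$ with unobserved labels $v_i$. Put $n=N+M$. For LDA parameters $\theta=(\pi_1,\ldots,\pi_K,\mu_1,\ldots,\mu_K,\Sigma)$, write
\[
\ell_\theta(x,k)=\log\pi_k\,g(x|\mu_k,\Sigma),\qquad f^\theta_{jk}(x)=\ell_\theta(x,j)-\ell_\theta(x,k),
\]
with $g$ the normal density. A soft labeling $q$ gives each $u_i$ a probability vector $q_{\cdot i}$, and
\[
L(\theta|q)=\sum_{i=1}^N\ell_\theta(x_i,y_i)+\sum_{i=1}^M\sum_{k=1}^Kq_{ki}\,\ell_\theta(u_i,k).
\]
The supervised estimate $\theta_\su$ maximizes the first sum. We assume that every class has a labeled object and that $\Sigma_\su$ is positive definite. Then $L(\cdot|q)$ has a unique maximizer $\theta(q)$, the weighted LDA fit. With $q^*$ the true labeling, the optimal and the MCPL estimates are
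\[
\theta_\op=\theta(q^*),\qquad \theta_\se=\operatorname*{argmax}_\theta\min_q\,\big[L(\theta|q)-L(\theta_\su|q)\big].
\]
We write $\varepsilon_\su,\varepsilon_\se,\varepsilon_\op$ for the error rates on a fresh object, given the training data. All three estimates are affinely equivariant.

The model $\theta(q)$ reproduces the weighted class frequencies, the weighted class means, and the total second moments of the data. Since $\ell_\theta$ is linear in the corresponding statistics,
\begin{equation}\label{eq:kl}
L(\theta(q)|q)-L(\theta|q)=n\,\KL(\theta(q)\|\theta),
\end{equation}
where $\KL$ is the divergence between the joint distributions of object and label.

\subsection{Pessimistic Estimation}

The saddle point formulation of MCPL, and its almost surely strict gain in training likelihood for LDA, are due to Loog \cite{loog}. Krijthe and Loog gave a least squares analogue, formulated as a projection \cite{proj}, and showed that decreasing margin losses admit no such safe improvement \cite{limits}. Kouw and Loog carried the principle over to domain adaptation \cite{kouw}. They argue that a guarantee on the optimized loss is the most one can expect in general. All of these guarantees concern that loss on the given objects; see \cite{mey} for a survey. Reading a minimax likelihood problem as a projection in divergence, as we do below, is classical \cite{csiszar,grunwald}.

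\subsection{Self-Learning and Exact Recovery}

For two spherical Gaussian classes, Oymak and Gulcu computed how a self-learning step changes the angle to the Bayes direction \cite{oymak}. For $K=2$, our curve (\ref{eq:curve}) is the population form of their update. Guarantees for more general mixtures are in \cite{frei}. Sharp thresholds for recovering all labels of a spherical mixture were found in \cite{ndaoud,chen}, and unknown covariances are treated in \cite{davis}. The procedures in these works are designed to find the labels. The labeling we study is defined as the least favorable one.

\subsection{LDA in High Dimensions}\label{sect:tools}

The behavior of supervised LDA for $d$ proportional to $N$ is well known \cite{raudys}. We rederive what we need from the following fact \cite{bai}. Let $W$ be a standard Wishart matrix of dimension $d+O(1)$ with $m+O(1)$ degrees of freedom, and let $d\to\infty$ with $d/m\to\gamma\in[0,1)$. With probability tending to one, the eigenvalues of $W/m$ lie in a fixed compact subset of $(0,\infty)$. Moreover, in probability,
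\begin{equation}\label{eq:wish}
\tfrac1d\operatorname{tr}(W/m)^{-1}\to a,\qquad \tfrac1d\operatorname{tr}(W/m)^{-2}\to a^3,\qquad a=\frac1{1-\gamma}.
\end{equation}
We also use the Hanson--Wright and Slepian inequalities \cite{versh}. The letter $C$ denotes constants that do not depend on $d$, and ``with high probability'' means with probability tending to one.

\section{The Pessimistic Labeling}\label{sect:lab}

Nothing is assumed about the distribution of the data in this section, except in the last part of Theorem \ref{thm:pull}.

\subsection{The Adversary as a Classifier}

Consider
\[
F(q)=\max_\theta L(\theta|q)-L(\theta_\su|q)=n\,\KL(\theta(q)\|\theta_\su),
\]
and call $q$ \emph{pessimistic} if it minimizes $F$.

\begin{lem}\label{lem:kkt}
A labeling $q$ is pessimistic if and only if every $q_{\cdot i}$ is supported on the maximizers of
\[
k\mapsto\ell_\su(u_i,k)-\ell_{\theta(q)}(u_i,k).
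\]
For every pessimistic $q$, we have $\theta_\se=\theta(q)$.
\end{lem}

Indeed, $F$ is a maximum of affine functions with a unique, smoothly varying maximizer. So it is convex, with $\partial F/\partial q_{ki}=\ell_{\theta(q)}(u_i,k)-\ell_\su(u_i,k)$, and the condition in the lemma is the first-order condition on a product of simplices. It also says that $q$ minimizes $L(\theta(q)|\cdot)-L(\theta_\su|\cdot)$. Hence $\theta(q)$ has worst-case gain $F(q)$, while any other $\theta$ already gains less than $F(q)$ at $q$. This proves the lemma.

\subsection{Reaching the Optimal Estimate}

The pessimistic labels are thus the output of a linear classifier, whose discriminants are the supervised ones minus the semi-supervised ones. To test whether $q^*$ is pessimistic, define the \emph{contrast margins}
\[
\rho_{ik}=f^\su_{v_ik}(u_i)-f^\op_{v_ik}(u_i),\qquad k\ne v_i.
\]
By Lemma \ref{lem:kkt}, $q^*$ is pessimistic exactly when all margins are nonnegative, and then $\theta_\se=\theta_\op$. Conversely, if $\theta_\se=\theta_\op$, then $F(q^*)=n\,\KL(\theta_\se\|\theta_\su)=\min F$, so $q^*$ is pessimistic.

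This criterion is stable. Let $\hat q$ be pessimistic and put $J=\KL(\theta_\op\|\theta_\se)+\KL(\theta_\se\|\theta_\op)$. By (\ref{eq:kl}) and the optimality of $\hat q$,
\[
nJ=\langle\nabla F(q^*)-\nabla F(\hat q),q^*-\hat q\rangle\le\langle\nabla F(q^*),q^*-\hat q\rangle=-\sum_i\sum_{k\ne v_i}\hat q_{ki}\rho_{ik}.
\]
Writing $t_+=\max(t,0)$, we have obtained the following.

\begin{thm}\label{thm:crit}
We have $\theta_\se=\theta_\op$ if and only if all contrast margins are nonnegative. If all are positive, the true labeling is the only pessimistic one. In every case,
\[
L(\theta_\op|q^*)-L(\theta_\se|q^*)\le nJ\le\sum_{i=1}^M\max_{k\ne v_i}(-\rho_{ik})_+ .
\]
\end{thm}

\subsection{Pulling Two Classes Apart}

To evaluate the margins, fix a unit vector $e$ and split $x$ into $\xi=e^Tx$ and the orthogonal part $x^\perp$. The LDA model factors into an LDA model for $x^\perp$ and a linear regression of $\xi$ on the class indicators and $x^\perp$. The two factors have separate parameters and are fitted separately. Let $r(x,l)=\xi-\alpha_l-\vartheta^Tx^\perp$ be the fitted residual under class $l$. Let $\sigma^2$ be the mean squared training residual, so that $\sigma^{-2}=e^T\Sigma^{-1}e$. With $D=\alpha_j-\alpha_k$ we have $r(x,k)=r(x,j)+D$, and hence
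\begin{equation}\label{eq:split}
f_{jk}(x)=f^\perp_{jk}(x^\perp)+\frac{D}{\sigma^2}\Big(\frac D2+r(x,j)\Big).
\end{equation}
This holds for both the supervised and the optimal fit.

Now let $K=2$ and move all objects of class 1, labeled or not, by $\Delta e$. In both fits only $\alpha_1$ changes, by $\Delta$. Each object keeps its residual under its own class. So every margin equals
\[
\tfrac12\Delta^2\big(\sigma_\su^{-2}-\sigma_\op^{-2}\big)+O(\Delta).
\]
For Gaussian classes with a common covariance, the regression is correctly specified and has $d+1$ coefficients. Up to a common scale, $N\sigma_\su^2$ and $n\sigma_\op^2-N\sigma_\su^2$ are then independent $\chi^2$ variables with $N-d-1$ and $M$ degrees of freedom. Theorem \ref{thm:crit} now gives our second result.

\begin{thm}\label{thm:pull}
Take any two-class data set and move one class by $\Delta e$. If $e^T\Sigma_\su^{-1}e>e^T\Sigma_\op^{-1}e$, then $\theta_\se=\theta_\op$ for all large $\Delta$. Under the opposite strict inequality, $\theta_\se\ne\theta_\op$ for all large $\Delta$. For Gaussian classes with a common covariance and $N\ge d+2$, conditionally on the labels,
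\[
\lim_{\Delta\to\infty}\Pr(\theta_\se=\theta_\op)=\Pr\big(\chi^2_{N-d-1}/N<\chi^2_M/M\big),
\]
with independent $\chi^2$ variables.
\end{thm}

The condition says that the supervised fit overstates the Mahalanobis distance between the classes. For $N=2d+2$ and large $M$, the limit is about $0.86$ for $d=1$ and $0.92$ for $d=4$.

\section{Well-Separated Classes}\label{sect:sep}

We next determine how much separation is needed, and what happens when there is less.

\subsection{Preliminaries}\label{sect:ass}

Let $K$ be fixed and let the classes be Gaussian with a common covariance. By equivariance we take it to be $I$; the learner does not know this. We condition on all labels, and assume that the class proportions among both the labeled and the unlabeled objects converge to fixed positive priors. Let $d\to\infty$ with
\[
d/N\to\gamma\in(0,1),\qquad d/n\to\gamma'\in[0,\gamma),\qquad \log M=o(d).
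\]
Let $\Delta_{jk}$ be the distance between the true means of classes $j$ and $k$, and let $\Delta$ be the smallest of these. We assume $\Delta\to\infty$, at any speed, and $\Delta_{jk}=O(\Delta)$. Finally, put $a=1/(1-\gamma)$, $a'=1/(1-\gamma')$, and
\begin{equation}\label{eq:kappa}
\tau^2=a^3-2aa'+a',\qquad \kappa=\frac{\tau^2}{(a-a')^2}.
\end{equation}
Since $\tau^2-a(a-a')^2\ge a'(a-1)^2$, we have $\kappa>a$. For $\gamma'=0$, the constant $\kappa$ equals
\begin{equation}\label{eq:kappa0}
\kappa_0=1+\frac1{\gamma(1-\gamma)}.
\end{equation}

\subsection{The Contrast Margins}

Fix $j\ne k$, let $e$ point from the true mean of class $k$ to that of class $j$, and let $i$ range over the unlabeled objects of class $j$. We call the collection of all $n$ vectors $x^\perp$ the design.

\begin{lem}\label{lem:marg}
There are random variables $Z_i$ and $Y_i\ge0$, numbers $\eta_d\to0$, and events $\mathcal E\subset\mathcal E_0$ of high probability, with $\mathcal E_0$ determined by the design, such that:
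\begin{enumerate}
\item given the design, $(Z_i)$ is a centered Gaussian vector, and on $\mathcal E_0$ its covariance differs from $\tau^2I$ by at most $\eta_d$ in every entry;
\item on $\mathcal E$, for all $i$,
\[
\big|\rho_{ik}-\tfrac12(a-a')\Delta_{jk}^2-\Delta_{jk}Z_i\big|\le\eta_d\Delta(\Delta+Y_i);
\]
\item $\Pr(Y_i>t,\mathcal E)\le Ce^{-t^2/C}$ for all $i$ and $t\ge0$.
\end{enumerate}
\end{lem}

To prove this, we apply (\ref{eq:split}) to both fits. Let $R_i$ and $R_i'$ be the residuals $r(u_i,j)$ of the supervised and the optimal fit, and set
\[
Z_i=aR_i-a'R_i',\qquad Y_i=|R_i|+|R_i'|+|f_{jk}^{\perp,\su}(u_i^\perp)|+|f_{jk}^{\perp,\op}(u_i^\perp)|.
\]

\emph{Covariance.} Let $H_L$ and $H_U$ be the regression matrices of the labeled and unlabeled objects, with true class indicators. Let $H$ be their stack and $\Pi$ the projection onto its columns. The regression noise $\zeta$ is standard normal and independent of the design. The residuals on the unlabeled objects are
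\[
R=Q\zeta,\qquad Q=\big[-H_U(H_L^TH_L)^{-1}H_L^T,\ I\,\big],\qquad R'=\big((I-\Pi)\zeta\big)_U .
\]
As $QH=0$, the cross-covariance of $R$ and $R'$ is $I$. With $G=H_U(H_L^TH_L)^{-1}H_U^T$, it follows that
\begin{equation}\label{eq:cov}
\operatorname{Cov}(aR-a'R')=a^2(I+G)-2aa'I+a'^2(I-\Pi_{UU}).
\end{equation}

Let $W$ be the within-class scatter matrix of the $x^\perp$ of the labeled objects. For $i,l$ in class $j$,
\[
G_{il}=1/N_j+(z_i-\bar z)^TW^{-1}(z_l-\bar z),
\]
where $z_i$ is the noise in $u_i^\perp$, and $\bar z$ is the mean noise of the $N_j$ labeled objects of class $j$. With high probability $\|W^{-1}\|\le C/N$ and $|\bar z|\le C$, while $\operatorname{tr}W^{-1}\to\gamma a=a-1$. The Hanson--Wright inequality and a union bound give
\[
\max_{i,l}\big|z_i^TW^{-1}z_l-1_{i=l}\operatorname{tr}W^{-1}\big|=O_P\Big(\frac{\sqrt{d\log M}+\log M}{N}\Big)=o_P(1).
\]
The terms with $\bar z$ vanish uniformly by Cauchy--Schwarz. So, on class $j$, $G-(a-1)I\to0$ uniformly over the entries.

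Next, $\Pi$ is the sum of two projections. The first is onto the class indicators and has entries $O(1/n)$. The second is onto a uniformly random $(d-1)$-dimensional subspace of their orthogonal complement. At a fixed unit vector of that complement, its quadratic form is $\mathrm{Beta}(\frac{d-1}2,\frac{n-K-d+1}2)$. This deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2n/C}$. Apply this to the normalized projections of the coordinate vectors and of their pairwise sums and differences. We get $\Pi-\gamma'I\to0$ uniformly over the entries. Since $a'^2(1-\gamma')=a'$, (\ref{eq:cov}) yields the first claim.

\emph{Expansion.} Classes $j$ and $k$ have the same mean in $x^\perp$. So in either fit, the difference $\delta$ of their sample means in $x^\perp$ is pure noise, and $|\delta|\le C$ with high probability. Given the design, $D$ is normal with mean $\Delta_{jk}$ and variance $1/N_j+1/N_k+\delta^TW^{-1}\delta=O_P(1/N)$ in the supervised fit, and similarly in the optimal one. The $\chi^2$ laws of the residual sums of squares give $\sigma_\su^{-2}\to a$ and $\sigma_\op^{-2}\to a'$. None of these quantities depends on $i$. Subtracting the two versions of (\ref{eq:split}) proves the second claim, provided $\eta_d$ decreases slowly enough and $\eta_d\Delta\ge1$.

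\emph{Tails.} Given the design, $R_i$ and $R_i'$ are centered normal, with bounded variances on $\mathcal E_0$. Given the labeled data, $f_{jk}^{\perp,\su}(u_i^\perp)$ is normal, and its mean and variance are bounded on an event of high probability. For the optimal fit, with $S$ its covariance in $x^\perp$ and $\bar x_j^\perp$ its mean for class $j$,
\[
f_{jk}^{\perp,\op}(u_i^\perp)=\log(n_j/n_k)+\tfrac12\delta^TS^{-1}\delta+\delta^TS^{-1}(u_i^\perp-\bar x_j^\perp),
\]
where $n_j,n_k$ are the class sizes. The first two terms are bounded with high probability. The vector $\delta$ is $N(0,(1/n_j+1/n_k)I)$ and independent of the within-class deviations. Given those, the last term is centered normal, with variance at most $C\|S^{-1}\|^2|u_i^\perp-\bar x_j^\perp|^2/n$. With high probability, this is at most $Cd/n$ for all $i$ at once. Intersecting these events gives the third claim and completes the proof.

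\subsection{Exact Recovery}

By Lemma \ref{lem:marg} and a union bound, $\max_iY_i=O_P(\sqrt{\log M})$. Further,
\[
\min_iZ_i=-(\tau+o_P(1))\sqrt{2\log M}.
\]
One inequality here is again a union bound. The other follows from Slepian's inequality, by comparing with equicorrelated variables whose correlation tends to zero. Therefore
\[
\min_i\rho_{ik}=\Delta_{jk}\Big(\tfrac12(a-a')\Delta_{jk}-\tau\sqrt{2\log M}\Big)+o_P\big(\Delta^2+\Delta\sqrt{\log M}\big).
\]
The leading term changes sign at $\Delta_{jk}^2=8\kappa\log M$. Applying this to all pairs of classes and using Theorem \ref{thm:crit}, we arrive at the threshold.

\begin{thm}\label{thm:exact}
Make the assumptions of Subsection \ref{sect:ass}. If
\[
\liminf\frac{\Delta^2}{8\log M}>\kappa,
\]
then, with high probability, the true labeling is the only pessimistic labeling and $\theta_\se=\theta_\op$. If the $\limsup$ of this ratio is less than $\kappa$, then $\Pr(\theta_\se=\theta_\op)\to0$.
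\end{thm}

With abundant unlabeled data, (\ref{eq:kappa0}) shows that the threshold is lowest at $N=2d$, where it is $\Delta^2=40\log M$. Beyond that point, additional labels raise it.

\subsection{Error Rates}

We now show that the error rate does not need exact recovery. Put $V_i=|Z_i|+\eta_dY_i$. If $V_i>t$, then $|Z_i|>(1-\sqrt{\eta_d})t$ or $Y_i>t/\sqrt{\eta_d}$. Hence
\[
\Pr(V_i>t,\mathcal E)\le Ce^{-(1-o(1))t^2/(2\tau^2)},
\]
with the $o(1)$ uniform in $t$ and $i$. On $\mathcal E$, we have $1-\rho_{ik}\le\Delta_{jk}(V_i-t_0)$ with $t_0=(\frac12-o(1))(a-a')\Delta_{jk}$. Integrate the tail from $t_0$, sum over the pairs of classes, and apply Markov's inequality. For every fixed $\eta\in(0,1)$, with high probability,
\begin{equation}\label{eq:J}
J\le\Gamma:=\frac1M\sum_i\sum_{k\ne v_i}(1-\rho_{ik})_+\le e^{-(1-\eta)\Delta^2/(8\kappa)},
\end{equation}
where the first inequality is Theorem \ref{thm:crit}.

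The divergence $J$ is a sum of nonnegative terms for the priors, the means, and the covariance. The priors of $\theta_\op$ are bounded below, and $\Sigma_\op$ has bounded spectrum and bounded inverse with high probability. So (\ref{eq:J}) implies that the priors, the means, and the covariances (in operator norm) of $\theta_\se$ and $\theta_\op$ differ by at most $C\sqrt J$. Consequently, the affine function $h_{jk}=f^\op_{jk}-f^\se_{jk}$ has a gradient of norm at most $C\Delta\sqrt J$. Its absolute value at any true or fitted class mean is at most $C\Delta^2\sqrt J$.

\emph{The labels.} Since $\theta_\op$ matches the first two moments of the data, the mean of $h_{jk}^2$ over the $n$ objects is at most $C\Delta^4J$. By Lemma \ref{lem:kkt}, a pessimistic labeling can give weight to $k\ne v_i$ only if $\rho_{ik}+h_{v_ik}(u_i)\le0$. This requires $\rho_{ik}\le\frac12$ or $|h_{v_ik}(u_i)|\ge\frac12$. As $n=O(M)$, the fraction of such objects is at most $2\Gamma+C\Delta^4J$.

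\emph{The supervised and optimal errors.} Return to (\ref{eq:split}), and let $\Pr_j$ refer to a fresh object of class $j$. Given the design, the supervised slope $\vartheta$ is $N(0,W^{-1})$, so $|\vartheta|^2\to a-1$. The gradient of $f_{jk}^\perp$ is $O_P(1)$, and so are the values of $f^\perp_{jk}$ and $r(\cdot,j)$ at the true mean of class $j$. Thus, under $\Pr_j$,
\begin{equation}\label{eq:fresh}
f^\su_{jk}\ \text{is normal with mean}\ (\tfrac12+o_P(1))a\Delta_{jk}^2\ \text{and variance}\ (1+o_P(1))a^3\Delta_{jk}^2 .
\end{equation}
The same holds for $f^\op_{jk}$ with $a'$. Up to constant factors, the error of a classifier is the largest of the probabilities $\Pr_j(f_{jk}<0)$. This gives the exponents $\Delta^2/(8a)$ and $\Delta^2/(8a')$.

\emph{The MCPL error.} If exactly one of $\theta_\se$ and $\theta_\op$ misclassifies a fresh object of class $j$, then $|f^\op_{jk}|\le1/\Delta$ or $|h_{jk}|>1/\Delta$ for some $k$. In standard units, the first event is an interval of length $O(\Delta^{-2})$ at a distance of order $\Delta$ from the mean. By Mills' ratio, its probability is $O(1/\Delta)\Pr_j(f^\op_{jk}<0)=o(\varepsilon_\op)$. By (\ref{eq:J}), the second event has probability at most $e^{-\Delta^3}$ for large $d$, which is also $o(\varepsilon_\op)$. Together, these steps establish the next theorem.

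\begin{thm}\label{thm:rate}
Make the assumptions of Subsection \ref{sect:ass} and fix $\eta>0$. With high probability, every pessimistic labeling agrees with the true one on all but a fraction $e^{-(1-\eta)\Delta^2/(8\kappa)}$ of the unlabeled objects. Moreover, in probability,
\[
\frac{\varepsilon_\se}{\varepsilon_\op}\to1,\qquad -\frac{8\log\varepsilon_\se}{\Delta^2}\to1-\gamma',\qquad -\frac{8\log\varepsilon_\su}{\Delta^2}\to1-\gamma .
\]
\end{thm}

\section{Classes at a Fixed Distance}\label{sect:fix}

At a fixed separation, a positive fraction of the pessimistic labels is wrong. We show that, for symmetric problems, the error rate still cannot suffer in the limit.

\subsection{Preliminaries}\label{sect:ass2}

Let $c_1,\ldots,c_K\in\R^{K-1}$ form a regular simplex, with $c_k^Tc_k=K-1$ and $c_j^Tc_k=-1$ for $j\ne k$. Then $\sum_kc_k=0$ and $\frac1K\sum_kc_kc_k^T=I$. Class $k$ has prior $1/K$ and distribution $N(sVc_k,I)$, where $V$ has orthonormal columns and $s>0$ is fixed. All distances equal $\Delta=s\sqrt{2K}$. Up to an affine map, this is the general case of equiprobable, equidistant Gaussian classes with a common covariance. The mixture has covariance $T=I+s^2VV^T$, and the unlabeled objects are independent draws from it. We assume $N_k/N\to1/K$, $d/N\to\gamma\in(0,1)$, and $M/N\to\infty$, and we keep $a=1/(1-\gamma)$.

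For $z$ standard normal in $\R^{K-1}$, let $\hat y$ maximize $c_k^T(tc_1+z)$ over $k$. Define
\[
P(t)=\Pr(\hat y=1),\qquad A(t)=\frac{\E\,c_{\hat y}^Tc_1}{K-1}=\frac{KP(t)-1}{K-1},\qquad B(t)=\frac{\E\,c_{\hat y}^Tz}{K-1}.
\]
The Bayes error is $1-P(s)$. For $K=2$, we have $A=2\Phi-1$ and $B=2\phi$, with $\phi$ and $\Phi$ the standard normal density and distribution function.

\begin{lem}\label{lem:AB}
$A(t)$ has the sign of $t$, $B$ is positive, and $B(t)=\int_t^\infty uA'(u)\,du$. For $t>0$, $A'(t)$ lies between two positive multiples of $e^{-Kt^2/4}$, and
\begin{equation}\label{eq:key}
A(t)>tB(t).
\end{equation}
\end{lem}

To verify this, note that $\hat y$ can be realized as the maximizer of $\sqrt Kt\,1_{k=1}+z_k$, with $z_1,\ldots,z_K$ independent standard normal. Then $\E\,c_{\hat y}^Tz=\sqrt K\,\E z_{\hat y}$. Put
\[
I_1=\int\phi(x-\sqrt Kt)\phi(x)\Phi(x)^{K-2}dx,\qquad I_2=\int\phi(x)^2\Phi(x-\sqrt Kt)\Phi(x)^{K-3}dx,
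\]
where $I_2$ is needed only for $K\ge3$. Differentiating $P(t)=\int\phi(x)\Phi(x+\sqrt Kt)^{K-1}dx$ gives $A'=K^{3/2}I_1$. Gaussian integration by parts in each $\E[z_k1_{\hat y=k}]$ gives $B=\sqrt K(2I_1+(K-2)I_2)$. As $A(0)=0$, the signs follow. Completing the square in $I_1$ gives the bounds on $A'$.

The function $tA+B$ is the expected maximal score divided by $K-1$, so its derivative is $A$. Hence $B'=-tA'$, and $B(t)\to0$ as $t\to\infty$. For $t\ge0$, we have $I_2\le I_1$ because $\phi/\Phi$ is decreasing. So $B\le A'$ there, and $A(t)\ge\int_0^tB>tB(t)$ for $t>0$. This proves the lemma.

The limit will be described by a problem in the plane. Let $T_0=\operatorname{diag}(1+s^2,1)$. Let $\mathcal M$ be the compact convex set whose boundary point with outer unit normal $w=(w_1,w_2)$ is
\begin{equation}\label{eq:curve}
m(w)=\big(sA(sw_1),0\big)+B(sw_1)\,w .
\end{equation}
We shall see that this set exists and lies in the open ellipse $m^TT_0^{-1}m<1$. Define
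\[
\beta(m)=\frac{T_0^{-1}m}{1-m^TT_0^{-1}m},\qquad \beta^0=\Big(as,\ a\sqrt{a\gamma(1+s^2)}\Big).
\]
The map $\beta$ is a homeomorphism from the ellipse onto $\R^2$. Let $m^0$ be the point with $\beta(m^0)=\beta^0$, and let
\begin{equation}\label{eq:plane}
m^*=\operatorname*{argmin}_{m\in\mathcal M}\Big[-\tfrac12\log\big(1-m^TT_0^{-1}m\big)-m^T\beta^0\Big],\qquad\beta^*=\beta(m^*).
\end{equation}
The objective is strictly convex, with gradient $\beta(m)-\beta^0$. Lastly, put $\varepsilon(\beta)=1-P(s\beta_1/|\beta|)$.

\subsection{Reduction to the Plane}

Our aim here is to show that $\varepsilon_\su\to\varepsilon(\beta^0)$ and $\varepsilon_\se\to\varepsilon(\beta^*)$ in probability. Every LDA model can be written as
\[
\ell_\theta(x,k)=c_k^T(b+\Lambda^Tx)+\text{a term free of }k,
\]
and $\lambda=(b,\Lambda)$ determines its posteriors. We use the Euclidean norm on such pairs. The error depends only on $b$, $V^T\Lambda$, and $\Lambda^T\Lambda$, and is continuous in them wherever ties have probability zero. Let $V'$ have orthonormal columns orthogonal to those of $V$. The classifier with $b=0$ and $\Lambda=\beta_1V+\beta_2V'$ then has error $\varepsilon(\beta)$.

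\emph{The supervised classifier.} With $\hat\mu_k$ the supervised means, let $\hat D=\frac1K\sum_k\hat\mu_kc_k^T$, so that $\Lambda_\su=\Sigma_\su^{-1}\hat D$. By the law of large numbers,
\[
V^T\hat D\to sI,\qquad \hat D^T\hat D\to(s^2+\gamma)I,\qquad |\hat\mu_k|^2\to(K-1)s^2+K\gamma .
\]
The matrix $\Sigma_\su$ is orthogonally invariant in law and independent of the means. By (\ref{eq:wish}), bilinear forms of $\Sigma_\su^{-1}$ and $\Sigma_\su^{-2}$ in these vectors are asymptotically $a$ and $a^3$ times their inner products. So $b_\su\to0$, $V^T\Lambda_\su\to asI$, and $\Lambda_\su^T\Lambda_\su\to a^3(s^2+\gamma)I$. Since $a^3(s^2+\gamma)-a^2s^2=(\beta^0_2)^2$, there is a random choice of $V'$ with
\[
\Lambda_\su=\beta^0_1V+\beta^0_2V'+o_P(1).
\]
This proves the claim for $\varepsilon_\su$. We keep this $V'$ from now on.

\emph{Moment coordinates.} Standardize the $n$ objects to empirical mean $0$ and covariance $I$. As $d/n\to0$, the empirical mean tends to $0$, and the empirical covariance tends to $T$ in operator norm. In the new coordinates, therefore, $\lambda_\su=\lambda^0+o_P(1)$ with $\lambda^0=(0,T^{1/2}(\beta^0_1V+\beta^0_2V'))$.

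For a labeling $q$, let $\omega(q)=(\bar c,\Omega)$ be the weighted average of $(c_y,xc_y^T)$ over all $n$ objects. These points form a convex set $\hat{\mathcal Z}$, which is bounded by a constant by Cauchy--Schwarz. The fit $\theta(q)$ has
\[
\pi_k=(1+c_k^T\bar c)/K,\qquad\pi_k\mu_k=\Omega c_k/K,\qquad\Sigma=I-\sum_k\pi_k\mu_k\mu_k^T .
\]
Up to a constant, its log-likelihood per object is
\[
\Psi(\omega)=\sum_k\pi_k\log\pi_k-\tfrac12\log\det\Sigma .
\]
On the open convex set where all $\pi_k>0$ and $\Sigma\succ0$, this is a maximum over $\theta$ of affine functions with slopes $\lambda$. So $\Psi$ is convex, and $\nabla\Psi(\omega)$ is the $\lambda$ of the fit. It is strictly convex, since $\langle\nabla\Psi(\omega)-\nabla\Psi(\omega'),\omega-\omega'\rangle$ is the symmetrized divergence between the two fits. By Lemma \ref{lem:kkt},
\begin{equation}\label{eq:mom}
\lambda_\se=\nabla\Psi(\hat\omega),\qquad\hat\omega=\operatorname*{argmin}_{\omega\in\hat{\mathcal Z}}\big[\Psi(\omega)-\langle\lambda_\su,\omega\rangle\big].
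\end{equation}

\emph{The population set.} Let $x$ follow the mixture and put $x^\circ=T^{-1/2}x$. Let $\mathcal Z$ be the compact convex set of the expectations of $(c_{\tilde y},x^\circ c_{\tilde y}^T)$ over all randomized labeling rules $\tilde y(x)$. Its support function is
\[
h(\lambda)=\E\max_kc_k^T(b+\Lambda^Tx^\circ).
\]
The support function of $\hat{\mathcal Z}$ is the empirical version of this, except that the labeled objects keep their labels. Uniformly over $|\lambda|=1$, the labeled objects contribute $O(\sqrt{N/n})$ by Cauchy--Schwarz. Replacing the empirical standardization by $T^{-1/2}$ costs $o_P(1)$.

For the remaining empirical process, we use symmetrization and the vector contraction inequality \cite{maurer}. The latter bounds the Rademacher average of an $L$-Lipschitz function of vector-valued maps by $\sqrt2L$ times the coordinatewise Rademacher average of the maps. For our affine maps, this gives $O_P(\sqrt{d/M})$. So the Hausdorff distance between $\hat{\mathcal Z}$ and $\mathcal Z$ is $o_P(1)$.

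\emph{Symmetry.} A permutation of the classes induces an orthogonal map of $\R^{K-1}$. Let it act on the labels and, simultaneously, on the $V$- and $V'$-coordinates of $x$. Let an arbitrary orthogonal map act on the remaining coordinates. This group preserves $\mathcal Z$. The only matrices commuting with all permutations of the simplex are multiples of $I$. So the fixed points of the group form the plane
\[
\omega_m=\big(0,\ T^{-1/2}(m_1V+m_2V')\big),\qquad m\in\R^2 .
\]
Averaging over the group shows that the projection of $\mathcal Z$ onto this plane equals its section by the plane.

For a unit vector $w$, the value $w^Tm$ is maximized over this set only by the rule that selects the largest $c_k^T(w_1V+w_2V')^Tx$. For an object of class $y$, these scores are $c_k^T(sw_1c_y+z)$, with $z$ standard normal. The two moments of this rule are exactly (\ref{eq:curve}). The section is therefore $\mathcal M$. It lies in the open ellipse, because every labeling of a distribution with a density has a positive definite within-class covariance.

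On the plane, direct substitution gives
\[
\begin{split}
\Psi(\omega_m)&=-\tfrac{K-1}2\log(1-m^TT_0^{-1}m)-\log K,\\
\nabla\Psi(\omega_m)&=\big(0,\ T^{1/2}(\beta_1(m)V+\beta_2(m)V')\big).
\end{split}
\]
Put $\omega^*=\omega_{m^*}$. Both $\nabla\Psi(\omega^*)$ and $\lambda^0$ lie in the plane, so the first-order condition for (\ref{eq:plane}) extends to all of $\mathcal Z$:
\begin{equation}\label{eq:foc}
\langle\nabla\Psi(\omega^*)-\lambda^0,\omega-\omega^*\rangle\ge0\qquad\text{for all }\omega\in\mathcal Z .
\end{equation}

\emph{Convergence.} The function $\Psi$ depends on $\Omega$ only through $\Omega^T\Omega$. After a rotation, $\omega^*$ and any other point thus lie in a space of fixed dimension. Hence $\Psi$ and $\nabla\Psi$ are continuous at $\omega^*$ uniformly in $d$. By strict convexity and compactness, the divergence
\[
\Psi(\omega)-\Psi(\omega^*)-\langle\nabla\Psi(\omega^*),\omega-\omega^*\rangle
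\]
is bounded away from zero, uniformly in $d$, outside every fixed ball around $\omega^*$.

The set $\hat{\mathcal Z}$ contains a point within $o_P(1)$ of $\omega^*$. Comparing $\hat\omega$ with it in (\ref{eq:mom}) gives
\[
\Psi(\hat\omega)-\langle\lambda^0,\hat\omega\rangle\le\Psi(\omega^*)-\langle\lambda^0,\omega^*\rangle+o_P(1).
\]
Also, $\hat\omega$ is within $o_P(1)$ of $\mathcal Z$, so it satisfies (\ref{eq:foc}) up to $o_P(1)$. The divergence at $\hat\omega$ is therefore $o_P(1)$. It follows that $|\hat\omega-\omega^*|\to0$ and $|\lambda_\se-\nabla\Psi(\omega^*)|\to0$. We see below that $\beta^*\ne0$, so this gives $\varepsilon_\se\to\varepsilon(\beta^*)$.

\subsection{Improvement or No Change}

If $m^0\in\mathcal M$, then $m^*=m^0$ and $\beta^*=\beta^0$. More is true if $m^0$ is an interior point. We have $h(\lambda)\ge C^{-1}\E|b+\Lambda^Tx^\circ|\ge C^{-2}|\lambda|$ for $C$ large enough, since the projections of $x^\circ$ have unit variance and bounded fourth moments. So $\mathcal Z$ contains a ball of fixed radius around the origin. It also contains $(1+\eta)\omega^*$ for some fixed $\eta>0$, and hence a ball of fixed radius around $\omega^*$. With high probability, $\hat{\mathcal Z}$ contains the ball of half that radius, and $\hat\omega$ lies in its interior. The constraint in (\ref{eq:mom}) is then inactive, and $\lambda_\se=\lambda_\su$ exactly.

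If $m^0\notin\mathcal M$, the optimality condition for (\ref{eq:plane}) reads
\begin{equation}\label{eq:normal}
m^*=m(w),\qquad\beta^0=\beta^*+\nu w,\qquad\nu>0,\quad|w|=1 .
\end{equation}
By Lemma \ref{lem:AB}, each coordinate of $\beta(m(w))$ has the sign of the same coordinate of $w$. Since $\beta^0$ has positive coordinates, so do $w$ and $\beta^*$. With $t=sw_1$, inequality (\ref{eq:key}) gives $sA(t)>s^2w_1B(t)$, and so
\begin{equation}\label{eq:slope}
\frac{\beta^*_2}{\beta^*_1}=\frac{(1+s^2)B(t)\,w_2}{sA(t)+B(t)\,w_1}<\frac{w_2}{w_1}.
\end{equation}
By (\ref{eq:normal}), the direction of $\beta^0$ lies strictly between those of $\beta^*$ and $w$. Thus $\beta^*$ is strictly closer in angle to the Bayes direction $(1,0)$ than $\beta^0$ is. This completes the proof of the following result.

\begin{thm}\label{thm:fix}
Under the assumptions of Subsection \ref{sect:ass2}, for every $K\ge2$, $s>0$, and $\gamma\in(0,1)$,
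\[
\varepsilon_\su\to\varepsilon(\beta^0),\qquad\varepsilon_\se\to\varepsilon(\beta^*)
\]
in probability, and $\varepsilon(\beta^*)\le\varepsilon(\beta^0)$. The inequality is strict if and only if $m^0\notin\mathcal M$. If $m^0$ is interior to $\mathcal M$, then, with high probability, MCPL and supervised LDA have identical posteriors at every point of $\R^d$.
\end{thm}

The last case occurs for every fixed $s$ once $\gamma$ is small enough. Indeed, $m^0\to(s,0)$ as $\gamma\to0$. This point is interior, because the support function $tA(t)+B(t)$ of $\mathcal M$, with $t=sw_1$, strictly exceeds $t$. In that case, the strict likelihood gain of \cite{loog} comes entirely from a better model of the marginal distribution of $x$.

\subsection{The Number of Labels}

Fix $\gamma$ and let $s\to\infty$ in the limiting formulas. By Lemma \ref{lem:AB}, both $1-A(t)$ and $B(t)$ equal $\exp(-(1+o(1))Kt^2/4)$ as $t\to\infty$. So $\beta(m(w))-(s,0)\to0$, uniformly on compact arcs of the open positive quadrant, and
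\[
\big(\beta^0-\beta(m(w))\big)/s\to\big(a-1,\ a\sqrt{a\gamma}\big).
\]
Let $w^\infty$ be the unit vector in this direction. Then $(w^\infty_1)^2=1/\kappa_0$. Apply the intermediate value theorem to the determinant of $w$ and $\beta^0-\beta(m(w))$ on a small arc around $w^\infty$. It gives solutions $w$ of (\ref{eq:normal}) that tend to $w^\infty$. By convexity, they determine $m^*$.

Let $\psi$ be the angle between $\beta^*$ and $(1,0)$. The equality in (\ref{eq:slope}), with $Ks^2=\Delta^2/2$, gives $\tan\psi=\exp(-(1+o(1))\Delta^2/(8\kappa_0))$. By the mean value theorem and Lemma \ref{lem:AB},
\[
P(s)-P(s\cos\psi)=\psi^2\exp\big(-(1+o(1))\Delta^2/8\big).
\]
Since $\kappa_0$ is strictly decreasing on $(0,\frac12]$ and minimal at $\frac12$, we reach our last result.

\begin{thm}\label{thm:curve}
For fixed $K$ and $\gamma$, as $\Delta\to\infty$, the limiting MCPL error exceeds the Bayes error by
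\[
\exp\Big(-(1+o(1))\Big(1+\frac2{\kappa_0}\Big)\frac{\Delta^2}8\Big),\qquad\kappa_0=1+\frac1{\gamma(1-\gamma)} .
\]
The exponent is largest at $\gamma=\frac12$. For any $0<\gamma_1<\gamma_2\le\frac12$ and all large enough $\Delta$, the limiting MCPL error is strictly larger with $d/\gamma_1$ labeled objects than with the smaller number $d/\gamma_2$.
\end{thm}

The supervised limit $\varepsilon(\beta^0)$ decreases steadily as labels are added, so this is not the familiar peaking near $N=d$. The effect is small in absolute terms, as both errors are very close to the Bayes error.

\section{Discussion}\label{sect:disc}

\subsection{Relation to the Earlier Experiments}

The experiments in \cite{loog} use $N=2d+K$. This happens to be the optimal proportion in Theorem \ref{thm:curve}, and in Theorem \ref{thm:exact} when unlabeled data are abundant. The table below evaluates the limits of Theorem \ref{thm:fix} for $K=2$ and $\gamma=\frac12$. Its entries are rounded numerical solutions of (\ref{eq:normal}), not simulations.

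\begin{center}
\begin{tabular}{r|rrr|r}
$\Delta$ & supervised & MCPL & Bayes & fraction of gap closed\\\hline
2 & 0.282 & 0.279 & 0.159 & 0.02\\
3 & 0.169 & 0.151 & 0.067 & 0.17\\
4 & 0.091 & 0.060 & 0.023 & 0.45\\
6 & 0.019 & 0.003 & 0.001 & 0.91
\end{tabular}
\end{center}

The relative test improvements reported in \cite{loog} range from about $0$ to $0.43$, which is the size seen in the first three rows. Those data are not Gaussian, so the agreement is only suggestive. The equality $\theta_\se=\theta_\op$ never occurred in those experiments. This is to be expected, since the average training error of the optimal classifier exceeded two percent on every data set.

\subsection{Comparison to Self-Learning}

MCPL is not the most efficient way to recover labels. By (\ref{eq:fresh}), the supervised classifier labels all objects correctly once $\Delta^2/(8\log M)$ stays above $a$ by a fixed amount, and $a<\kappa$. Self-learning thus reaches $\theta_\op$ at a smaller separation, but it comes without a guarantee on other data. Our results show that a single estimator, with no tuning parameter, is safe in likelihood on every data set and matches full supervision on well-separated Gaussian data.

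\subsection{Other Distributions and Classifiers}

The proof of Theorem \ref{thm:crit} uses only smooth, unique weighted fits and the identity (\ref{eq:kl}). It carries over to other exponential families with these properties. The results on error rates are asymptotic and assume Gaussian classes, so they do not contradict the reservations in \cite{kouw}. Theorem \ref{thm:fix} also needs equal priors, equal distances, and $M/N\to\infty$. We do not know whether its inequality holds without these conditions.

\section{Conclusion}\label{sect:conc}

The adversary in MCPL labels the data with the difference of two classifiers. When the supervised one is overconfident and the classes are well separated, this difference is accurate, and above a sharp threshold it returns the true labels. For Gaussian classes, this turns a guarantee on the training likelihood into guarantees on the error rate. It also shows where the benefit ends: at a fixed separation and with enough labels, the overconfidence subsides and MCPL leaves the supervised classifier as it is.

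\end{document}
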